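# Saturation of Smoothness in Minimax Estimation of the Conditional Hazard Function for Fractal-Type Functional Covariates Under Missing-at-Random Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what smoothness of order $b_1>1$ is worth when a conditional hazard function is estimated from a Hilbert-valued covariate. Responses are missing at random, with propensity bounded below. The covariate lies in a set with covering numbers $O(\varepsilon^{-\tau})$ that is within $\varepsilon$ of a subspace of dimension $O(\varepsilon^{-\theta})$, where $0<\theta\le\tau$. The conditional density has Fréchet smoothness $b_1$ in the covariate and Hölder smoothness $b_2$ in the response, on an interval where the survival function is bounded below. In the worst case over such designs, the minimax integrated squared risk is of order $n^{-2/(2+1/b_2+\tau/s)}$, apart from a logarithmic factor in one critical case. Here
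$$s=1+\min\{G(b_1-1),\ \rho\,G(b_1-1)+\theta/2\},\qquad G(b)=\int_0^b\rho^{\lfloor t\rfloor}dt,\qquad \rho=1-\theta/\tau .$$
The finite-dimensional value $s=b_1$ is correct exactly when $b_1\le\min(2,1+\tau/2)$. Further derivatives bring geometrically decreasing gains, and even entire functionals give only $s=\tau/\theta+\min(1,\theta/2)$. Under the covering condition alone, $s=\min(b_1,2,1+\tau/2)$. One estimator attains these rates without knowing $b_1,b_2,\tau,\theta$ or the design.

*Key words and phrases.* functional data analysis; conditional hazard function; minimax rate; missing at random; intrinsic dimension; adaptive estimation.

## 1. Introduction

A random curve may span an infinite-dimensional space and still have few degrees of freedom. Ferraty and Vieu [10] call such a covariate $X$ of fractal type when its small-ball probability $\varphi_x(\varepsilon)=\mathbb P(\|X-x\|\le\varepsilon)$ behaves like $\varepsilon^\tau$. This is the standard setting in which functional kernel methods converge at polynomial rates.

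For a lifetime $Y$ with conditional density $f^x$ and distribution function $F^x$, we want to estimate
$$h^x(y)=\frac{f^x(y)}{1-F^x(y)} .$$
Ferraty, Rabhi and Vieu [9] analysed its kernel estimator, which uses at most one order of smoothness in $x$. Local linear methods [3, 8] aim at the second order. Kenouza, Sadok, Mechab and Benaissa [15] let the polynomial order grow like $\log n$, in order to obtain a bias $O(h_K^{b_1})$ at bandwidth $h_K$ for every $b_1$, with a variance governed by $\varphi_x(h_K)$. For fractal-type covariates this would give, up to logarithms, the squared error
$$n^{-2/(2+1/b_2+\tau/b_1)}. \tag{1}$$

Their analysis leaves open whether (1) is attainable. Their first-difference Hölder condition forces constancy on convex sets when $b_1>1$. Their uniform eigenvalue condition fails for growing moment matrices on a bounded interval, as one sees by testing on Chebyshev polynomials. We therefore use Fréchet smoothness and allow all estimators.

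In a fixed Euclidean space, the regression analogue of (1) holds on manifolds [4] and, up to logarithms, on sets of Minkowski dimension $\tau$ [19]. In infinite dimension, the minimax results we know concern either designs with rapidly vanishing small-ball probabilities [1, 16, 17, 18] or holomorphic maps [12]. Jirak, Kneip, Meister and Pahl [14] obtain polynomial upper bounds for local polynomials under supersmoothness. To our knowledge, the rate for fractal-type covariates and $b_1>1$ has not been determined.

A simple example shows that it must differ from the Euclidean one. The change-point curve $X=\mathbf 1_{[0,U]}\in L^2[0,1]$, with $U$ uniform, has $\tau=2$. Linear functionals of $X$ already produce every $H^1$ function of $U$ that vanishes at $0$. So no smoothness in $X$ can improve on the squared regression rate $n^{-2/3}$.

As in [15], the response is observed when $\delta=1$, and it is missing at random (MAR):
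$$\mathbb P(\delta=1\mid X,Y)=\pi(X). \tag{2}$$

Under the assumptions of Section 3, we obtain three results.

- We find the minimax integrated risk over designs of dimension $\tau$ and thickness $\theta$. It is (1) with $b_1$ replaced by a bounded function $s(b_1)$, apart from a logarithm in one critical case.
- We construct an estimator that adapts to all four exponents at no cost in rate.
- We exhibit one design, with $\varphi_x(\varepsilon)\asymp\varepsilon^\tau$ on its whole support, that is least favourable for every smoothness. On this design, (1) is not attainable uniformly over the smoothness class at any curve, for any $b_1>1$.

Several ingredients have precedents. The thickness exponent is due to Hunt and Kaloshin [13]. The value $1+\tau/2$ corresponds to the entropy of convex hulls in Hilbert space [2]. Cohen and DeVore [6] studied widths of images under holomorphic maps, and Lemma 5.2 is a finite-smoothness result of that kind. Our weights combine minimax linear estimation [7] with a leave-one-out argument of the type used in [11]. Tensors were used to interpolate random labels in [5], and the net bound on their norms is standard [20].

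Section 2 defines the estimator, Section 3 lists the assumptions and Section 4 states the results. Section 5 contains the proofs, Section 6 interprets the exponent and Section 7 concludes.

## 2. Model and Estimator

Let $\mathcal F$ be a separable infinite-dimensional real Hilbert space with open unit ball $B$. We observe $n$ independent copies of $(X,\delta,\delta Y)$, where $X\in B$ has law $\mu$, $Y\ge0$, and (2) holds. For functions of $(x,y)$, put
$$\|g\|_\mu^2=\int\!\!\int_0^1 g^x(y)^2\,dy\,\mu(dx).$$

Write $b=k+\beta$ with $k\ge0$ an integer and $0<\beta\le1$. For a map $\Phi$ from the open unit ball of a normed space to a Banach space, set
$$\|\Phi\|_{C^b}=\max\Big\{\max_{j\le k}\sup_x\|\Phi^{(j)}(x)\|,\ \sup_{x\ne x'}\frac{\|\Phi^{(k)}(x)-\Phi^{(k)}(x')\|}{\|x-x'\|^\beta}\Big\},$$
using Fréchet derivatives and operator norms. The same formula defines the norm on $[0,1]$. We also set $\|\Phi\|_{C^\infty}=\sup_{j,x}\|\Phi^{(j)}(x)\|$; when this is finite, $\Phi$ extends to an entire function. Note that $\|\Phi\|_{C^{b'}}\le2\|\Phi\|_{C^b}$ for $b'\le b\le\infty$.

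**Weights.** Given $b>1$, an integer $q\ge1$ and $z_0,\dots,z_N\in B$, let $W(z_0,\dots,z_N)$ minimize
$$\mathcal J(W)=\sup_{\|\gamma\|_{C^b}\le1}\sum_{i=0}^N\Big(\gamma(z_i)-\sum_jW_{ij}\gamma(z_j)\Big)^2+q\sum_{i,j}W_{ij}^2 \tag{3}$$
over matrices with zero diagonal. The supremum is over real functions $\gamma$ on $B$. The criterion is strongly convex in $W$ and jointly continuous in $W$ and the points. Its minimizer is therefore unique, continuous in the points, and equivariant under their permutations.

**Candidates.** Let $(X_j,Y_j)_{1\le j\le N}$ be the complete cases in the first half of the sample. Let $\phi_l$ be the orthonormal Legendre polynomials on $[0,1]$, extended by zero, and put $K_q(y,v)=\sum_{0\le l<q}\phi_l(y)\phi_l(v)$. Define
$$\widehat f^{\,x}_{b,q}(y)=\sum_{j=1}^N W_{0j}(x,X_1,\dots,X_N)\,K_q(y,Y_j), \tag{4}$$
truncated to $[0,L]$, where $L$ is the constant of Section 3.

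**Selection.** Consider the candidates with $q\le n$ and $b\in n^{-1}\mathbb N\cap(1,1+\log n]$. This range corresponds to the polynomial orders up to $\log n$ proposed in [15]. Let $\widehat f$ be a candidate $g$ that minimizes the average over the second half of the sample of
$$\ell(g)=\delta\Big(\int_0^1g^X(y)^2dy-2g^X(Y)\mathbf 1\{Y\le1\}\Big).$$
Finally, put
$$\widehat F^x(y)=\int_0^y\widehat f^{\,x}(v)\,dv,\qquad \widehat h^x(y)=\frac{\widehat f^{\,x}(y)}{\max\{1-\widehat F^x(y),\,1/L\}} . \tag{5}$$
The only model constant used by (5) is $L$.

## 3. Assumptions

Fix $0<\theta\le\tau<\infty$, $1<b_1\le\infty$, $0<b_2<\infty$, $M\ge1$ and $L\ge2$. The law $\mu$ is carried by an unknown set $A\subset B$.

(H1) **Dimension:** For every $\varepsilon\in(0,1]$, $A$ is covered by at most $M\varepsilon^{-\tau}$ balls of radius $\varepsilon$ centred in $A$.

(H2) **Thickness:** For every $\varepsilon\in(0,1]$, $A$ lies within distance $\varepsilon$ of a linear subspace of dimension at most $M\varepsilon^{-\theta}$.

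(H3) **Smoothness:** For each $y\in[0,1]$, the function $x\mapsto f^x(y)$ on $A$ has an extension to $B$ of $C^{b_1}$ norm at most $L$. For each $x\in A$, $\|f^x\|_{C^{b_2}[0,1]}\le L$.

(H4) **Survival:** $1-F^x(1)\ge1/L$ on $A$.

(H5) **Missingness:** $\pi\ge1/L$ on $A$.

Let $\mathcal P$ be the set of laws satisfying (2) and (H1)–(H5).

**Remark 3.1.** A uniform small-ball bound $\varphi_x(\varepsilon)\ge c\varepsilon^\tau$ on $A$ implies (H1), by a packing argument. For $\theta=\tau$, (H2) follows from (H1) by taking the span of the centres, so it is no restriction. If the curves also lie in a ball of the Sobolev space $H^a[0,1]$, then (H2) holds in $L^2[0,1]$ with $\theta=\min(\tau,1/a)$.

## 4. Main Results

Put $\rho=1-\theta/\tau\in[0,1)$. For $b=k+\beta$, let $G(b)=\sum_{i<k}\rho^i+\beta\rho^k$, with $0^0=1$. Equivalently,
$$G(b)=b\quad(b\le1),\qquad G(b)=1+\rho\,G(b-1)\quad(b>1).$$
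Set $G(\infty)=\tau/\theta$, and define
$$s(b)=1+\min\Big\{G(b-1),\ \rho\,G(b-1)+\frac\theta2\Big\},\qquad R_n(s)=n^{-2/(2+1/b_2+\tau/s)}. \tag{6}$$
A finite $b$ is *critical* if the two terms of the minimum agree, that is, if $G(b-1)=\tau/2$. Write $n'=n/(\log n)^{\tau/s(b_1)}$. All statements hold for large $n$, with positive constants $c,C$ independent of $n$.

**Theorem 4.1** (Adaptive upper bound). *If $b_1$ is finite and not critical, the estimator (5) satisfies*
$$\sup_{\mathcal P}\mathbb E\|\widehat h-h\|_\mu^2\le C\,R_n(s(b_1)).$$
*If $b_1$ is critical, the bound holds with $n'$ in place of $n$. If $b_1=\infty$, the risk is $O(R_n(s))$ for every $0<s<s(\infty)$.*

**Theorem 4.2** (Lower bound). *There is a law $\mu_*$ with support $A_*$, depending only on $(\tau,\theta)$, that satisfies (H1)–(H2) for all $M\ge M_0(\tau,\theta)$ and has $\varphi_x(\varepsilon)\asymp\varepsilon^\tau$ uniformly in $x\in A_*$ and $\varepsilon\le1$. For such $M$, let $\mathcal P_*\subset\mathcal P$ consist of the laws with design $\mu_*$, $A=A_*$ and $\pi\equiv1$. For every finite $b_1>1$,*
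$$\inf_{\widetilde h}\sup_{\mathcal P_*}\mathbb E\|\widetilde h-h\|_{\mu_*}^2\ge c\,R_n(s(b_1)),$$
*where the infimum is over all estimators. If $b_1$ is critical and not an integer, and $\theta<\tau$, the bound holds with $n'$ in place of $n$. If $b_1=\infty$, the risk is at least $cR_n(s)$ for every $s>s(\infty)$.*

**Theorem 4.3** (A prescribed curve). *Let $1<b_1<\infty$ and $0<y<1$. At every $x\in A_*$,*
$$\inf_{\widetilde h}\sup_{\mathcal P_*}\mathbb E\big(\widetilde h-h^x(y)\big)^2\ge c\,R_n(G(b_1)).$$
*At one point of $A_*$, the lower bound $cR_n(1)$ holds for all $1<b_1\le\infty$.*

**Remark 4.4** (Saturation). Formula (6) has three consequences.

- For every $\theta\in(0,\tau]$, we have $s(b_1)=b_1$ if and only if $b_1\le\min(2,1+\tau/2)$.
- We always have $s(b_1)\le s(\infty)=\tau/\theta+\min(1,\theta/2)$.
- Under (H1) alone, that is, for $\theta=\tau$, we have $s(b_1)=\min(b_1,2,1+\tau/2)$. Smoothness beyond the local linear range then does not improve the exponent.

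Since $G(b_1)<b_1$ for all $b_1>1$, Theorem 4.3 also excludes (1) as a uniform pointwise rate. At the worst curve, nothing is gained over Lipschitz continuity. This is our reason for studying the integrated risk.

**Remark 4.5** (Regression). For responses in $[0,1]$ and a regression function of $C^{b_1}$ norm at most $L$, Theorems 4.1 and 4.2 hold with the term $1/b_2$ deleted. In the upper bound, take $q=1$, replace $K_q(y,Y_j)$ by $Y_j$, and select by squared error. In the lower bound, take $q=1$ and Bernoulli responses with mean $1/2+c\gamma_\sigma$, where $\gamma_\sigma$ is given by Lemma 5.6.

## 5. Proofs

The upper bound rests on approximating a $C^b$ ball on $A$ by a linear space of small dimension. We treat vector-valued maps first, by induction on $b$, and then obtain an extra gain for real functions. The lower bound uses a design on which both steps are sharp.

### 5.1. Chains of nets

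Call a subset $A$ of the open unit ball of a normed space *$M$-thin* if, for each $\varepsilon\in(0,1]$, the ball contains a set $N_\varepsilon$ with
$$\#N_\varepsilon\le M\varepsilon^{-\tau},\qquad \dim\operatorname{span}N_\varepsilon\le M\varepsilon^{-\theta},\qquad \sup_{x\in A}\operatorname{dist}(x,N_\varepsilon)\le\varepsilon .$$
Under (H1)–(H2), $A$ is $2^\tau M$-thin: use both conditions at $\varepsilon/2$ and project the centres orthogonally on the subspace. In Sections 5.1–5.3 we rename this constant $M$.

**Lemma 5.1.** *Let $A$ be $M$-thin, $0<\varepsilon\le1$ and $T\ge1$. Put $\varepsilon_t=2^{-t}\varepsilon$ and $D_t=2M\varepsilon_t^{-\theta}$. There are maps $x\mapsto x_t$ from $A$ to the ball, $0\le t\le T$, such that:*

*(a) $x_0$ takes at most $M\varepsilon^{-\tau}$ values, and $\|x-x_t\|\le3\varepsilon_t$;*

*(b) $\Delta_t=x_t-x_{t-1}$ has norm at most $3\varepsilon_t$ and ranges in a space of dimension at most $D_t$;*

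*(c) $A_t=\{(x_{t-1},x_t):x\in A\}$ is $2\cdot12^\tau M$-thin in the product space with the maximum norm.*

*Proof.* Remove from each $N_{\varepsilon_t}$ the points that have no point of $A$ within distance $\varepsilon_t$. Each remaining point can be assigned a parent in $N_{\varepsilon_{t-1}}$ at distance at most $3\varepsilon_t$. Choose $x_T\in N_{\varepsilon_T}$ within $\varepsilon_T$ of $x$, and let $x_{t-1}$ be the parent of $x_t$. This gives (a) and (b).

The set $A_t$ has at most $M\varepsilon_t^{-\tau}$ points and spans dimension at most $D_t$. For a radius $\eta\le12\varepsilon_t$, it serves as its own net. For $\eta>12\varepsilon_t$, use $\{(u,u):u\in N_{\eta/2}\}$, since $(x_{t-1},x_t)$ is within $6\varepsilon_t$ of $(x,x)$. □

Suppose that $b>1$ and $\|\Phi\|_{C^b}\le1$. The operator-valued map
$$\overline\Phi(u,v)=\int_0^1\Phi'\big((1-r)u+rv\big)\,dr$$
has $C^{b-1}$ norm at most $1$ on the product ball. Take $T$ with $\varepsilon_T\le\varepsilon^b$. Then, uniformly on $A$,
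$$\Phi(x)=\Phi(x_0)+\sum_{t=1}^T\overline\Phi(x_{t-1},x_t)\,\Delta_t+O(\varepsilon^b). \tag{7}$$

### 5.2. Approximation of vector-valued maps

For a space $V$ of real functions and a Banach space $E$, let $V\otimes E$ denote the finite sums $\sum v_i(\cdot)e_i$ with $v_i\in V$ and $e_i\in E$.

**Lemma 5.2.** *Let $A$ be $M$-thin, $0<b<\infty$, and let $m>0$ be real. There is a space $V$ of real functions on $A$ with $\dim V\le m$ such that, for every Banach space $E$, every $E$-valued $\Phi$ with $\|\Phi\|_{C^b}\le1$ is within $Cm^{-G(b)/\tau}$ of $V\otimes E$, uniformly on $A$. The constant depends only on $\tau,\theta,M$ and an upper bound for $b$.*

*Proof.* For bounded $m$, take $V=\{0\}$. It thus suffices to obtain dimension $C\varepsilon^{-\tau}$ and error $C\varepsilon^{G(b)}$ for each $\varepsilon\le1$. If $b\le1$ or $\rho=0$, then $G(b)=\min(b,1)$, and the functions of $x_0$ suffice.

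Otherwise, argue by induction on $\lceil b\rceil$. Put $\alpha=G(b-1)/\tau$, so that $\theta\alpha<1$. By Lemma 5.1(c), the induction hypothesis applies to $A_t$ with smoothness $b-1$. It gives a space $V_t$ of dimension at most $\varepsilon^{-\tau}/(t^2D_t)$ that approximates $\overline\Phi$ within $C(t^2D_t\varepsilon^\tau)^\alpha$.

Let $V$ be spanned by the functions of $x_0$ and the products $v(x_{t-1},x_t)\,\xi(\Delta_t)$, with $v\in V_t$ and $\xi$ linear. Then
$$\dim V\le M\varepsilon^{-\tau}+\sum_tD_t\dim V_t\le C\varepsilon^{-\tau}.$$
In (7), replace each $\overline\Phi$ by its approximation. This yields an element of $V\otimes E$, at the additional cost
$$C\sum_t\varepsilon_t(t^2D_t\varepsilon^\tau)^\alpha\le C\varepsilon^{1+(\tau-\theta)\alpha}\sum_{t\ge1}t^{2\alpha}2^{-t(1-\theta\alpha)}\le C\varepsilon^{1+\rho G(b-1)} .$$
The last exponent is $G(b)$, which is at most $b$. □

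### 5.3. The extra gain for real functions

**Lemma 5.3.** *Let $A\subset B$ be $M$-thin, $1<b<\infty$ and $m>0$. Let $\nu$ be a finitely supported probability on $A$. There is $V\subset L^2(\nu)$ with $\dim V\le m$ such that*
$$\sup_{\|\gamma\|_{C^b}\le1}\operatorname{dist}_{L^2(\nu)}(\gamma,V)\le Cm^{-s(b)/\tau},$$
*with an extra factor $\log(2+m)$ if $b$ is critical. The constant does not depend on $A$ or $\nu$. It stays bounded as $b$ increases to a finite $b_1$, provided the extra factor is kept when $b_1$ is critical.*

*Proof.* Again we seek dimension $C\varepsilon^{-\tau}$. Put $\alpha=G(b-1)/\tau$, so that $\theta\alpha\le1$. Fix $t$. The corresponding term of (7) is $\langle U,\Delta_t\rangle$, where $U=\overline\gamma(x_{t-1},x_t)$ takes values in $\mathcal F$. Set
$$m_t=\varepsilon^{-\tau}/t^2,\qquad \Lambda=\lceil\log_2D_t\rceil,\qquad m_{t,l}=2^lm_t/D_t\quad(0\le l\le\Lambda).$$
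Lemma 5.2, applied to $A_t$, gives spaces $V_l$ of dimension at most $m_{t,l}$, independent of $\gamma$, and maps $U_l\in V_l\otimes\mathcal F$ with $\sup\|U-U_l\|\le Cm_{t,l}^{-\alpha}$. The function $\langle U_0,\Delta_t\rangle$ lies in a fixed space of dimension at most $m_t$. Also,
$$|\langle U-U_\Lambda,\Delta_t\rangle|\le C\varepsilon_tm_{t,\Lambda}^{-\alpha},\qquad m_t\le m_{t,\Lambda}\le2m_t .$$

For $1\le l\le\Lambda$, let $\psi_1,\dots,\psi_d$ be an orthonormal basis of $V_l+V_{l-1}$ in $L^2(\nu)$, so that $d\le2m_{t,l}$. On the support of $\nu$,
$$U_l-U_{l-1}=\sum_i\psi_ia_{l,i},\qquad \sum_i\|a_{l,i}\|^2\le Cm_{t,l}^{-2\alpha}.$$
Thus $\langle U_l-U_{l-1},\Delta_t\rangle=S_la_l$, where $S_l:\mathcal F^d\to L^2(\nu)$ maps $(a_i)$ to $\sum_i\psi_i\langle a_i,\Delta_t\rangle$. This operator does not depend on $\gamma$, and its Hilbert–Schmidt norm satisfies
$$\|S_l\|_{HS}^2=\int\sum_i\psi_i^2\,\|\Delta_t\|^2\,d\nu\le18\,\varepsilon_t^2\,m_{t,l}.$$

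Rescale $S_l$ and $a_l$ by reciprocal constants so that $\|S_l\|_{HS}^2$ and $\|a_l\|^2$ are both at most $c_l=C\varepsilon_tm_{t,l}^{1/2-\alpha}$. Then $\sum_lS_la_l=Sa$ for one operator $S$ on the direct sum, with $\|S\|_{HS}\|a\|\le\sum_l c_l$. The singular value of $S$ of index $\lfloor m_t\rfloor+1$ is at most $m_t^{-1/2}\|S\|_{HS}$.

Keeping the first $\lfloor m_t\rfloor$ singular directions, we obtain a fixed space of dimension at most $2m_t$ that approximates $\langle U,\Delta_t\rangle$ within
$$C\varepsilon_tm_t^{-1/2}\sum_{l=0}^\Lambda m_{t,l}^{1/2-\alpha}\le C\varepsilon_t\,m_t^{-\alpha}D_t^{(\alpha-1/2)_+}. \tag{8}$$
The inequality in (8) is locally uniform in $\alpha\ne1/2$. With an extra factor $\Lambda+1\le C(t+\log(2/\varepsilon))$, it is uniform in $\alpha\le1/2$.

Now add these spaces over $t$, together with the functions of $x_0$. The total dimension is at most $C\varepsilon^{-\tau}$. Since $\theta(\alpha-1/2)_+<1$, the errors (8) sum to at most $C\varepsilon^{1+\tau\alpha-\theta(\alpha-1/2)_+}$, times $\log(2/\varepsilon)$ when the extra factor is used. This exponent is $s(b)$, which is at most $b$. □

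### 5.4. Risk of a candidate under MAR

Write $\|g\|_\pi^2=\int\pi(x)\int_0^1g^x(y)^2\,dy\,\mu(dx)$.

**Lemma 5.4.** *Assume (H1)–(H5). Let $b\in(1,b_1]$ be finite, and let $\omega_b(m)$ denote the bound of Lemma 5.3. For all $m>0$,*
$$\mathbb E\|\widehat f_{b,q}-f\|_\pi^2\le C\big\{\omega_b(m)^2+mq/n+q^{-2b_2}\big\}.$$

*Proof.* Condition on the response indicators. By (2), the complete cases are i.i.d., with covariate law $\mu_1=\pi\mu/\int\pi\,d\mu$ and conditional density $f$. Since $\pi\mu\le\mu_1$, it suffices to bound the error at an independent point $X_0\sim\mu_1$. Truncation only reduces this error, so we ignore it.

Let $\Pi_q$ be the orthogonal projection with kernel $K_q$. Then
$$\mathbb E[K_q(\cdot,Y_j)\mid X_j]=\Pi_qf^{X_j},\qquad \mathbb E[\|K_q(\cdot,Y_j)\|_2^2\mid X_j]\le Lq .$$
Jackson's theorem gives $\|f^x-\Pi_qf^x\|_2\le Cq^{-b_2}$ on $A$. Given $X_0,\dots,X_N$, the mean integrated squared error at $X_0$ is therefore at most
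$$2\Big\|f^{X_0}-\sum_jW_{0j}f^{X_j}\Big\|_2^2+Lq\sum_jW_{0j}^2+Cq^{-2b_2}.$$
By exchangeability and equivariance, the expectation is unchanged if we average over all rows of $W$ in place of row $0$. Using (H3) for each $y$, it is at most $C\,\mathbb E\mathcal J(W)/(N+1)+Cq^{-2b_2}$.

Apply Lemma 5.3 to the empirical measure of $X_0,\dots,X_N$, and let $P$ be the orthogonal projection of $\mathbb R^{N+1}$ on the resulting space. The matrix $P-\operatorname{diag}P$ is admissible in (3). As $\sum_{i,j}P_{ij}^2\le m$ and $|\gamma|\le1$,
$$\mathcal J(W)\le2(N+1)\,\omega_b(m)^2+2m+qm .$$
Finally, $N$ is binomial with success probability at least $1/L$, so $\mathbb E(N+1)^{-1}\le C/n$. □

### 5.5. Proof of Theorem 4.1

Condition on the first half of the sample. For a candidate $g$, the variable $\zeta=\ell(g)-\ell(f)$ satisfies
$$|\zeta|\le C,\qquad \mathbb E\zeta=\|g-f\|_\pi^2,\qquad \mathbb E\zeta^2\le C\,\mathbb E\zeta,$$
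by (2) and $0\le f,g\le L$. There are at most $n^3$ candidates. By Bernstein's inequality, with probability at least $1-1/n$, each empirical mean of $\zeta$ is within $\frac12\mathbb E\zeta+C\log n/n$ of its expectation. Hence
$$\mathbb E\|\widehat f-f\|_\pi^2\le3\min_{b,q}\mathbb E\|\widehat f_{b,q}-f\|_\pi^2+C\frac{\log n}n .$$

Let $b_1$ be finite and $s=s(b_1)$. The grid contains some $b\in(b_1-1/n,b_1]$. The function $s(\cdot)$ is 1-Lipschitz, so $m^{-s(b)/\tau}\le Cm^{-s/\tau}$ for $1\le m\le n$. In the noncritical case, take
$$a^2=R_n(s),\qquad m=a^{-\tau/s},\qquad q=\lceil a^{-1/b_2}\rceil .$$
In the critical case, take $a^2=R_{n'}(s)$ and $m=(\log n/a)^{\tau/s}$, with the same formula for $q$. In both cases, Lemma 5.4 and (H5) give $\mathbb E\|\widehat f-f\|_\mu^2\le Ca^2$. If $b_1=\infty$, run this argument with a fixed large integer $b$, and use $s(b)\to s(\infty)$.

Finally, (H4) and $h\le L^2$ give
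$$|\widehat h^x(y)-h^x(y)|\le L\,|\widehat f^{\,x}(y)-f^x(y)|+L^3\|\widehat f^{\,x}-f^x\|_2 .$$
Squaring and integrating completes the proof. □

### 5.6. A least favourable design

Put $\lambda=2^{-1/\tau}$, $j^-=\lfloor\rho j\rfloor$ and $d_j=2^{j-j^-}$ for $j\ge0$. The sequence $d_j$ is nondecreasing, and $\lambda^{-\theta j}\le d_j\le2\lambda^{-\theta j}$. *Level $j$* consists of two $d_j$-dimensional subspaces $E_j,E_j'$ of $\mathcal F$ and a unit vector $e_j^*$. All these objects, over all levels, are mutually orthogonal.

For a binary sequence or word $\omega$, let $\omega|j$ be its first $j$ bits. Its *$j$-th block* is $(\omega_{j^-+1},\dots,\omega_j)$, which has $d_j$ possible values and is empty for $j=0$.

- Index an orthonormal basis of $E_j$ by these values, and let $e_j(\omega)$ be the vector selected by the $j$-th block.
- For each word of length $j^-$, choose an orthonormal basis of $E_j'$ indexed in the same way. Let $z_j(\omega)$ be the vector selected by the $j$-th block in the basis attached to $\omega|j^-$.

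The bases of $E_j'$ will be fixed in Lemma 5.5. With $c_0=\frac12\sqrt{1-\lambda^2}$, define
$$X(\omega)=c_0\sum_{j\ge0}\lambda^j\big(e_j(\omega)+z_j(\omega)+\mathbf 1\{\omega|j=0\cdots0\}\,e_j^*\big)\in B . \tag{9}$$
Let $\mu_*$ be the law of $X(\omega)$ for independent fair bits, and let $A_*$ be the range of (9).

If $\omega$ and $\omega'$ first differ at bit $j$, then
$$c_0\lambda^j\le\|X(\omega)-X(\omega')\|\le2\lambda^j, \tag{10}$$
and the lower bound already holds for the components in $E_j$. Since $2^{-j}=\lambda^{\tau j}$, this gives $\varphi_x(\varepsilon)\asymp\varepsilon^\tau$ and (H1). The levels up to $j$ span dimension $O(\lambda^{-\theta j})$, which gives (H2).

Fix $J$ and signs $\sigma=(\sigma_w)_{w\in\{0,1\}^J}$. For $J^-\le j\le J$, put $j_0=j$ and $j_{i+1}=j_i^-$, so that $j_i\le\rho^ij$. For $l\ge0$ and a word $v$ of length $j_l$, define a multilinear form on $E_J'\times E_{j_0}\times\dots\times E_{j_{l-1}}$ by
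$$T_v(u,u_0,\dots,u_{l-1})=2^{-(J-j)/2}\sum_{w:\ w|j_l=v}\sigma_w\langle u,z_J(w)\rangle\prod_{i<l}\langle u_i,e_{j_i}(w)\rangle . \tag{11}$$
The same formula extends it to $\mathcal F^{l+1}$ with the same norm.

The blocks $j_0,\dots,j_{l-1}$ partition the positions $j_l+1,\dots,j$. Evaluate (11) with every argument equal to $X(\omega)$, where $\omega|j_l=v$. The product then forces $w|j=\omega|j$. Since $j\ge J^-$, orthonormality of the vectors $z_J$ then forces $w=\omega|J$. Thus
$$T_v\big(X(\omega),\dots,X(\omega)\big)=\sigma_{\omega|J}\,c_0^{\,l+1}\lambda^{J+(J-j)\tau/2+j_0+\dots+j_{l-1}} . \tag{12}$$

**Lemma 5.5.** *The bases can be chosen so that, for every large $J$, there is a set $\mathcal G_J$ containing at least half of all sign vectors, on which $\|T_v\|\le6(l+1)$ for all $j,l,v$.*

*Proof.* Choose the bases of $E_J'$ independently from the Haar measure, and write $d=d_J$ and $k=l+1$. Fix $\sigma$ and unit arguments. Then (11) equals $\sum_wc_w\langle u,z_J(w)\rangle$ with $\sum_w c_w^2\le1$.

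Group the words by their first $J^-$ bits. The sum becomes $\sum_ir_i\langle u,\Theta_i\rangle$, where $\sum_i r_i^2\le1$ and the $\Theta_i$ are independent and uniform on the unit sphere of $E_J'$. The standard bound $\mathbb Ee^{t\langle u,\Theta_i\rangle}\le e^{t^2/(2d)}$ shows that its modulus exceeds $3k$ with probability at most $2e^{-9k^2d/2}$.

Each of the $k$ unit spheres has a $1/(2k)$-net with at most $(5k)^d$ points, and $\|T_v\|$ is at most twice the maximum modulus over these nets. Hence
$$\mathbb P(\|T_v\|>6k)\le2(5k)^{kd}e^{-9k^2d/2}\le2e^{-2k^2d}.$$
For each $k$ there are at most $(J+1)2^J$ pairs $(j,v)$. Since $d_J\ge2^{(1-\rho)J}$, the total failure probability is at most $1/2$ for large $J$. Averaging over $\sigma$ gives the required bases. This choice involves only the bases of $E_J'$, so it can be made for each $J$ separately. □

### 5.7. Smooth functionals with prescribed signs

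**Lemma 5.6.** *Let $1<b<\infty$ and $a_J=\lambda^{Js(b)}$. For large $J$ and every $\sigma\in\mathcal G_J$, there is a real function $\gamma_\sigma$ on $B$ with*
$$\|\gamma_\sigma\|_{C^b}\le C,\qquad \gamma_\sigma(X(\omega))=a_J\,\sigma_{\omega|J}\quad\text{for all }\omega .$$
*If $b$ is critical and not an integer, and $\rho>0$, one can take $a_J=J\lambda^{Js(b)}$. If $b=\infty$, one can take $a_J=\lambda^{Js}$ for any $s>s(\infty)$.*

*Proof.* Let $b=k+\beta$ be finite. Fix $j\in[J^-,J]$, and put $l=k-1$ and $\eta=\lambda^{j_l}$. Let $Q$ be the orthogonal projection on the levels up to $j_l$. The point $x_v=QX(\omega)$ depends only on $v=\omega|j_l$. By (10) and the sentence following it, these points are $c_0\eta$ apart.

Take a smooth $\chi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$, and put $\kappa(u)=\chi(\|u\|^2)u$. Let $P_1,\dots,P_k$ be the projections on the $k$ spaces on which (11) is defined. Set
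$$\gamma_{\sigma,j}(x)=\eta^b\sum_v\chi\Big(\frac{25\|Qx-x_v\|^2}{c_0^2\eta^2}\Big)\,T_v\big(\kappa(P_1x/\eta),\dots,\kappa(P_kx/\eta)\big). \tag{13}$$
The summands have uniformly separated supports. Each derivative of $\chi(\|\cdot\|^2)$ and of $\kappa$ is bounded on $\mathcal F$, and $\|T_v\|\le6k$. Therefore
$$\sup_x\|\gamma_{\sigma,j}^{(i)}(x)\|\le C\eta^{b-i},\qquad 0\le i\le k+1. \tag{14}$$
Over a distance $r$, the $k$-th derivative changes by at most $C\min(\eta^\beta,\eta^{\beta-1}r)\le Cr^\beta$. So $\|\gamma_{\sigma,j}\|_{C^b}\le C$.

At $x=X(\omega)$, only $v=\omega|j_l$ contributes, and $\|P_ix\|\le\eta$, so all cutoffs equal $1$. Thus (13) equals $\eta^\beta$ times (12). Its sign is $\sigma_{\omega|J}$, and its modulus does not depend on $\omega$ or $\sigma$. Since $j_0+\dots+j_{l-1}+\beta j_l\le jG(b-1)$, this modulus is at least
$$c\,\lambda^{J+jG(b-1)+(J-j)\tau/2}. \tag{15}$$
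The choices $j=J$ and $j=J^-$ give the two terms in (6). Taking the better one and rescaling proves the first claim.

If $b$ is critical, (15) equals $c\lambda^{Js(b)}$ for each $j$, and there are at least $(1-\rho)J$ values of $j$. We sum $\gamma_{\sigma,j}$ over them. When $\rho>0$, each value of $j_l$ comes from boundedly many $j$. When also $0<\beta<1$,
$$\sum_{i\ge0}\min\big(\lambda^{i\beta},\lambda^{i(\beta-1)}r\big)\le Cr^\beta .$$
By (14), the sum over $j$ then has bounded $C^b$ norm. This proves the second claim.

For $b=\infty$, take $j\in\{J^-,J\}$ and let $l$ be the first index with $j_l=0$. Then $l=O(\log J)$ and $v$ is empty. The polynomial $x\mapsto T_v(x,\dots,x)$ has $C^\infty$ norm at most $6(l+1)\,(l+1)!=e^{o(J)}$. Also $c_0^{-l-1}=e^{o(J)}$ and $\sum_i j_i\le jG(\infty)$. By (12), the better choice of $j$ gives the last claim after rescaling. □

### 5.8. Proof of Theorem 4.2

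The properties of $\mu_*$ were established in Section 5.6. Take $a_J$ from the relevant case of Lemma 5.6 with $b=b_1$. Let $J\ge1$ be the least integer with $2^J\ge na_J^{2+1/b_2}$. Then $a_J^2$ has the order of the claimed lower bound. Put $m=2^J$ and $q=\lceil a_J^{-1/b_2}\rceil$, so that $na_J^2\le mq$.

Fix a nonzero $\psi\in C_c^\infty(0,1)$ with $\int\psi=0$. For $\boldsymbol\sigma=(\sigma^1,\dots,\sigma^q)\in\mathcal G_J^q$, define a conditional density on $[0,2]$ by
$$f^x_{\boldsymbol\sigma}(y)=\frac12+c_1\sum_{i=1}^q\gamma_{\sigma^i}(x)\,\psi(qy-i+1),\qquad x\in A_* .$$
At each $y$, at most one summand is nonzero. Moreover $|\gamma_{\sigma^i}|=a_J$ on $A_*$ and $a_Jq^{b_2}\le C$. For small $c_1$, these densities therefore satisfy (H3) and lie in $[1/4,3/4]$. They satisfy (H4) because $F^x(1)=1/2$.

The set $\mathcal G_J^q\subset\{\pm1\}^{mq}$ has at least $2^{mq-q}$ elements. By Hoeffding's inequality, a Hamming ball of radius $mq/4$ has at most $2^{mq}e^{-mq/8}$ elements. For large $m$, we can thus select at least $e^{mq/16}$ elements at mutual Hamming distance at least $mq/4$.

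The corresponding densities are $c\,c_1a_J$ apart in $\|\cdot\|_{\mu_*}$. So are their hazards, with a smaller $c$, because they are uniformly bounded and $f^x(y)=h^x(y)\exp(-\int_0^yh^x)$.

The Kullback–Leibler divergence between any two sample laws is at most $Cc_1^2na_J^2\le Cc_1^2mq$. For small $c_1$, this is less than a tenth of the logarithm of the number of hypotheses. Fano's inequality [21, Theorem 2.5] then bounds the minimax squared risk below by $ca_J^2$. □

### 5.9. Proof of Theorem 4.3

Let $x=X(\omega)$, $w=\omega|J$ and $b_1=k+\beta$. Take $j_0=J$ and $\eta=\lambda^{j_k}$, and let $Q$ project on the levels up to $j_k$. In (13), keep only the word $v=w|j_k$, and replace $T_v$ by the form $\prod_{i<k}\langle u_i,e_{j_i}(w)\rangle$ on $E_{j_0}\times\dots\times E_{j_{k-1}}$, which has norm $1$. After rescaling, we obtain $\gamma$ with $\|\gamma\|_{C^{b_1}}\le C$ and
$$\gamma(X(\omega'))=a\,\mathbf 1\{\omega'|J=w\},\qquad a=\lambda^{Jg},\quad g=G(b_1).$$
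If $\omega$ is the zero sequence, the linear functional $c_0^{-1}\langle\cdot,e_J^*\rangle$ has the same properties with $g=1$, for every $b_1\le\infty$.

Let $\psi_0\in C_c^\infty(-1,1)$ be even, with $\psi_0(0)=1$ and $\int\psi_0=0$. Compare the uniform density on $[0,2]$ with
$$f^z(t)=\tfrac12+c_1\gamma(z)\,\psi_0\big((t-y)/a^{1/b_2}\big).$$
Both belong to $\mathcal P_*$ for small $c_1$ and large $J$. Their hazards at $(x,y)$ differ by at least $c_1a$. The divergence between the sample laws is at most
$$Cn\,2^{-J}a^{2+1/b_2}=Cn\,a^{2+1/b_2+\tau/g}.$$
Choose $J$ with $a^2\asymp R_n(g)$. The divergence is then bounded, and the two-point bound [21, Theorem 2.2] gives a risk of at least $ca^2$. □

## 6. The Bias–Variance Trade-Off

Take $m\asymp h_K^{-\tau}$ and $q\asymp1/h_H$ in Lemma 5.4. Outside the critical case, the root mean integrated squared error is then of order at most
$$h_K^{\,s(b_1)}+h_H^{\,b_2}+\big(n\,h_H\,h_K^\tau\big)^{-1/2}.$$
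The stochastic term has the form anticipated in [15], and only the bias exponent changes.

The proof of Lemma 5.2 explains the change. A linear correction at resolution $h_K$ may need $h_K^{-\theta}$ coefficients. Within a budget of $h_K^{-\tau}$ parameters, each coefficient can therefore vary only at the coarser resolution $h_K^\rho$. Repeating the argument produces the resolutions $h_K,h_K^\rho,h_K^{\rho^2},\dots$, and hence the geometric series $G$. The design (9) makes every one of these costs unavoidable.

**Table 1.** Values of $s(b_1)$ for $\tau=4$, computed from (6) and rounded.

| Design | $b_1=2$ | $b_1=3$ | $b_1=4$ | $b_1=5$ | $b_1=\infty$ |
|---|---|---|---|---|---|
| Limit $\theta\to0$ | 2 | 3 | 4 | 5 | $\infty$ |
| $\theta=1$ | 2 | 2.75 | 3.23 | 3.55 | 4.5 |
| $\theta=2$ | 2 | 2.5 | 2.75 | 2.88 | 3 |
| $\theta=4$, (H1) alone | 2 | 2 | 2 | 2 | 2 |

A polynomial order $p$ corresponds to smoothness $p+1$, and (6) gives $s(\infty)-s(p+1)\le\rho^p\tau/\theta$. The exponent is thus within $O(1/\log n)$ of its limit once $p$ is a large enough multiple of $\log\log n$. This statement concerns exponents only, since our constants depend on the order.

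## 7. Conclusion

For fractal-type covariates in a Hilbert space, the small-ball exponent does not by itself determine the value of higher smoothness. Under (H1)–(H5), the worst-case integrated risk also depends on the thickness of the design, through (6), and it can be attained adaptively.

Several questions remain open. In the critical case, our bounds differ by a power of $\log n$ when $b_1$ is an integer or $\theta=\tau$. Theorem 4.3 gives lower bounds only, and we have not determined the minimax exponent at a typical prescribed curve. Particular designs, such as smooth manifolds, may allow faster rates than the worst case. Finally, we make no claim that the weights (3) can be computed efficiently.
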